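# Sharp Goh and Legendre–Clebsch inequalities for Lipschitz control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angrisani and Rampazzo stated Goh and Legendre–Clebsch conditions for control-affine systems with Lipschitz dynamics, in terms of set-valued Lie brackets. We show that their conditions of step 2 can fail at a global minimizer, and we prove a Maximum Principle that replaces them. Its higher order conditions are inequalities along closed curves whose velocities are constrained by the control set. The optimal control need not be interior. The condition of step 3 holds for any number of controls and only requires the brackets to be Lipschitz. We deduce pointwise conditions with optimal constants, determine the control sets for which the set-valued Goh condition is valid, and show that a strict form of the step 2 inequality is sufficient for optimality on short arcs.

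## 1. Introduction

### 1.1. The problem and the main result

We study the problem

$$
(P)\qquad \min\Psi(x(T)),\qquad \dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\qquad x(0)=\hat x,\quad x(T)\in\mathfrak T,
$$

with $u\in L^\infty([0,T],U)$. The sets $U\subseteq\mathbb R^m$ and $\mathfrak T\subseteq\mathbb R^n$ are arbitrary, and $f,g_i,\Psi$ are locally Lipschitz. A feasible process $(\bar u,\bar x)$ is a *local $L^1$ minimizer* if, for some $\delta>0$, it minimizes the cost among the feasible processes with $\|x-\bar x\|_{C^0}+\|u-\bar u\|_1<\delta$. It is *singular* if $\bar u(t)\in\operatorname{int}U$ almost everywhere.

For smooth data, singular minimizers satisfy the Goh and generalized Legendre–Clebsch conditions [8, 9]. Versions for controls that are not interior are given in [3, 7]. Dmitruk [5, 6] obtained stronger conditions of Legendre type, which involve a quadratic and a cubic form integrated along cycles.

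For Lipschitz data, abstract Maximum Principles admitting high order variations are due to Sussmann [14, 15]. An explicit Goh condition for unbounded controls was given in [2], using the set-valued bracket of [11]. The closest result to ours is the main theorem of Angrisani and Rampazzo [1]. It asserts that a singular minimizer has a multiplier $p$ such that, almost everywhere,

$$
0\in p\cdot[g_i,g_j]_{\rm set}(\bar x),\tag{1.1}
$$

$$
0\in p\cdot[f,g_i]_{\rm set}(\bar x),\tag{1.2}
$$

and, if $m=1$ and $f$, $g=g_1$ are of class $C^{1,1}$,

$$
\min p\cdot[g,[g,f]]_{\rm set}(\bar x)\le0.\tag{1.3}
$$

Here $[X,Y]=DY\,X-DX\,Y$. We refer throughout to the arXiv version of [1]. There (1.3) is printed with $[g,[f,g]]$, and the sign has to be reversed (Example 2.7).

Conditions (1.1) and (1.2) are false in this generality (Example 2.5). With bounded controls, a variation of duration $h$ produces a bracket displacement of order $h^2$. A kink in the drift produces a displacement of the same order, which can outweigh it. In the proof in [1], this effect is lost in a remainder that is not uniform in the mollification parameter. The example does not bear on the unbounded problem of [2].

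The correct condition compares the two effects. Put $g_a=\sum_i a^ig_i$, $F_u=f+g_u$ and $H(x,p,u)=p\cdot F_u(x)$. We prove that, at almost every time,

$$
\oint\Big\{\underline D_xH\big(\bar x,p,\bar u+\dot w;\,g_w(\bar x)\big)+\dot p\cdot g_w(\bar x)\Big\}\,ds\le0
$$

for every admissible closed curve $w$ in the control space, where $\underline D$ is the lower Dini derivative. The same multiplier satisfies an inequality for set-valued brackets and an inequality of step 3. These have the following consequences.

* Condition (1.3) holds for every $m$, in a stronger one-sided form, for $C^1$ fields with Lipschitz brackets.
* For Lipschitz fields, the Goh and Legendre–Clebsch conditions hold up to explicit defects, with optimal constants.
* Conditions (1.1) and (1.2) are recovered if $m=1$, if the fields are $C^1$, or if $\operatorname{co}U=\mathbb R^m$.
* For $m\ge2$, condition (1.1) is valid for all Lipschitz problems with control set $U$ exactly when $\operatorname{co}U$ contains a half-space.

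### 1.2. Organization of the paper

Section 2 contains the main theorem, its pointwise consequences and three examples. Section 3 collects the tools, and Section 4 proves the theorem. The pointwise conditions are derived in Section 5. Section 6 gives a converse on short arcs.

## 2. The main result

We write $\partial$ for Clarke's generalized gradient or Jacobian [4], and set

$$
\Delta_h\varphi(x;y)=\frac{\varphi(x+hy)-\varphi(x)}h,\qquad \underline D\varphi(x;y)=\liminf_{h\downarrow0}\Delta_h\varphi(x;y).
$$

The set $[X,Y]_{\rm set}(x)$ is the convex hull of the limits of $[X,Y](x_k)$ along sequences $x_k\to x$ of differentiability points. It is a linear image of $\partial(X,Y)(x)$, so it does not change if the $x_k$ avoid a given null set [16]. Iterated brackets are understood recursively. They are contained in those used in [1].

Given a process $(\bar u,\bar x)$, let

$$
U_R=\overline{\operatorname{co}}\{u\in U:|u|\le R\},\qquad \hat U=\bigcup_RU_R,
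$$

$$
E(t)=\{a\in\mathbb R^m:\ \bar u(t)\pm\epsilon a\in\hat U\text{ for some }\epsilon>0\}.
$$

Then $E(t)$ is a linear subspace, equal to $\mathbb R^m$ if $\bar u(t)\in\operatorname{int}\operatorname{co}U$. We use the following terms.

* A *loop at $t$* is a periodic Lipschitz curve $w:\mathbb R\to E(t)$ with $\bar u(t)+\dot w\in U_R$ a.e., for some $R$. The symbol $\oint$ denotes integration over a period.
* The loop is *balanced* if $\oint w\,ds=0$ and $\oint w\wedge\dot w\,ds=0$.
* A *filling* of $w$ is a map $W(\rho,s)$, $\rho\in[0,1]$, obtained by piecewise affine interpolation in $\rho$ between finitely many Lipschitz curves in $\mathbb R^m$ with the period of $w$, with $W(0,\cdot)=0$ and $W(1,\cdot)=w$. An example is $W=\rho w$.
* A time $t$ is *bracket-regular* if each bracket of two of the fields $f,g_1,\dots,g_m$ agrees a.e. near $\bar x(t)$ with a Lipschitz field. We then identify the bracket with that field.

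Approximating multicones are recalled in Section 3, and $\mathcal T^\perp$ denotes the polar cone of $\mathcal T$. In pointwise statements, $\bar x,\bar u,p,\dot p$ are evaluated at $t$.

**Theorem 2.1.** *Let $(\bar u,\bar x)$ be a local $L^1$ minimizer for $(P)$, and let $\mathfrak C$ be a QDQ-approximating multicone to $\mathfrak T$ at $\bar x(T)$. There are a Lipschitz path $p:[0,T]\to(\mathbb R^n)^*$ and a number $\lambda\ge0$ with the following properties.*

**i)** *(Non-triviality)* $(p,\lambda)\ne0$.

**ii)** *(Adjoint inclusion)* $-\dot p\in\partial_xH(\bar x,p,\bar u)$ *a.e.*

**iii)** *(Transversality)* $p(T)\in-\lambda\,\partial\Psi(\bar x(T))-\bigcup_{\mathcal T\in\mathfrak C}\mathcal T^\perp$.

**iv)** *(Maximization)* $H(\bar x,p,\bar u)=\max_{u\in U}H(\bar x,p,u)$ *a.e.*

**v)** *(Step 2, Dini form) For a.e. $t$ and every loop $w$ at $t$,*

$$
\oint\mathscr L_t(w,\bar u+\dot w)\,ds\le0,\quad\text{where}\quad \mathscr L_t(a,u):=\underline D_xH(\bar x,p,u;g_a(\bar x))+\dot p\cdot g_a(\bar x).
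$$

**vi)** *(Step 2, bracket form) For a.e. $t$, every loop at $t$ and every filling $W$ of it,*

$$
\int_0^1\!\!\oint\min\,p\cdot[g_{\partial_\rho W},F_{\bar u+\partial_sW}]_{\rm set}(\bar x)\,ds\,d\rho\le0.
$$

**vii)** *(Step 3) Let $E\subseteq\mathbb R^m$ be any subspace. For a.e. bracket-regular $t$ with $E\subseteq E(t)$, and every balanced loop $w$ at $t$ with values in $E$,*

$$
\int_0^1\!\!\oint\Big\{\rho\,\underline D(p\cdot B_{\rho,s})(\bar x;g_w(\bar x))+\min\partial_xH(\bar x,p,\bar u+\rho\dot w)\cdot Z_\rho\Big\}\,ds\,d\rho\le0.
$$

*Here $B_{\rho,s}=[g_{w(s)},F_{\bar u+\rho\dot w(s)}]$, and $Z_\rho$ is the periodic primitive with zero mean of $s\mapsto B_{\rho,s}(\bar x)$.*

The multiplier does not depend on $E$, although the exceptional null set in vii) may. For a singular minimizer it suffices to take $E=\mathbb R^m$.

### 2.1. Pointwise conditions

**Corollary 2.2.** *For a.e. $t$ and all $a,b\in E(t)$, the following hold.*

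(a) $\underline D_xH(\bar x,p,\bar u;g_a(\bar x))\le-\dot p\cdot g_a(\bar x)$ *and* $0\in p\cdot[F_{\bar u},g_a]_{\rm set}(\bar x)$.

(b) *Put $e(s)=a\cos s+b\sin s$. If $\bar u+e(s)\in U_R$ for some $R$ and all $s$, then*

$$
\operatorname{dist}\big(0,\ p\cdot[g_a,g_b]_{\rm set}(\bar x)\big)\le\frac1{2\pi}\int_0^{2\pi}\operatorname{diam}\big(p\cdot[F_{\bar u},g_{e(s)}]_{\rm set}(\bar x)\big)\,ds.\tag{2.1}
$$

(c) *If $\operatorname{co}U$ contains a half-space and $\bar u(t)\in\operatorname{int}\operatorname{co}U$, then $0\in p\cdot[g_a,g_b]_{\rm set}(\bar x)$.*

(d) *If $\operatorname{co}U=\mathbb R^m$, then $0\in p\cdot[F_u,g_a]_{\rm set}(\bar x)$ for every $u\in\mathbb R^m$.*

For singular minimizers, (1.1) and (1.2) follow from (a) if $m=1$, from (a) and (b) if the fields are $C^1$, and from (c) and (d) if $\operatorname{co}U=\mathbb R^m$.

For $X$ of class $C^1$ and $Y$ Lipschitz near $\bar x(t)$, define

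$$
\langle X,Y\rangle_t=\underline D(p\cdot Y)(\bar x;X(\bar x))-p\cdot DX(\bar x)Y(\bar x),\qquad Q_t(a)=\langle g_a,[g_a,F_{\bar u}]\rangle_t.
$$

One has $\langle X,Y\rangle_t\ge\min p\cdot[X,Y]_{\rm set}(\bar x)$.

**Corollary 2.3.** *Let $E$ and $t$ be as in* vii).

(a) *If $f,g_1,\dots,g_m$ are $C^1$ near $\bar x(t)$, then every loop at $t$ with values in $E$, balanced or not, satisfies*

$$
\int_0^1\!\!\oint\rho\,\langle g_w,[g_w,F_{\bar u+\rho\dot w}]\rangle_t\,ds\,d\rho\le0.\tag{2.2}
$$

*In particular,*

$$
\min p\cdot[g_a,[g_a,F_{\bar u}]]_{\rm set}(\bar x)\le Q_t(a)\le0\qquad\forall a\in E.\tag{2.3}
$$

(b) *If $a\in E$, $\bar u\pm a\in\hat U$, and $g_a$ is $C^1$ near $\bar x(t)$, then*

$$
Q_t(a)+Q_t(-a)\le2\operatorname{diam}\big(\partial_xH(\bar x,p,\bar u)\cdot[g_a,F_{\bar u}](\bar x)\big).\tag{2.4}
$$

For smooth fields, (2.2) reads

$$
\oint p\cdot\Big(\tfrac12[g_w,[g_w,F_{\bar u}]]+\tfrac13[g_w,[g_w,g_{\dot w}]]\Big)(\bar x)\,ds\le0,
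$$

which is a cycle condition of Dmitruk's type [5, 6].

**Corollary 2.4.** *Let $m\ge2$ and $\operatorname{int}U\neq\emptyset$. The following are equivalent.*

1. *Every singular local $L^1$ minimizer of every problem $(P)$ with control set $U$ has, for each $\mathfrak C$, a multiplier satisfying* i)–iv) *and* (1.1).
2. *The set $\operatorname{co}U$ contains a half-space.*

### 2.2. Three simple examples

In these examples $\hat x=0$, $\mathfrak T=\mathbb R^n$, $\mathfrak C=\{\mathbb R^n\}$, $U$ is the closed unit ball, and $(\bar u,\bar x)=(0,0)$. Conditions i)–iv) force $\lambda>0$ and, after normalization, $p\equiv(0,\dots,0,-1)$. The parameter $K$ is nonnegative.

**Example 2.5.** Let $\Psi=x_3$ and

$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=K\sqrt{x_1^2+x_2^2}+x_1u_2-x_2u_1.
$$

For $K\ge1$ we have $\dot x_3\ge0$, so the process is a singular global minimizer. Yet $p\cdot[g_1,g_2]=-2$, so (1.1) fails. With $a,b$ the canonical basis, (2.1) reads $2\le2K$. Thus the process is a local minimizer if and only if (2.1) holds.

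Now take $K=1$, replace $f$ by $f-\frac34g_1$, and translate $U$ and $\bar u$ by $(\frac34,0)$. The trajectories are unchanged, and $p\cdot[f,g_2]_{\rm set}(0)=[\frac12,\frac52]$. So (1.2) fails as well.

**Example 2.6.** Let $\Psi=x_3+x_1x_2$ and

$$
\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=K|x_2|-x_1^2.
$$

Along any process, $\frac d{dt}\Psi=K|x_2|+ux_2$. Hence $(0,0)$ is a global minimizer for $K\ge1$. The bracket $[g,f]=\partial_2-2x_1\partial_3$ is smooth, but $p\cdot[g,[g,f]]=2$. So $C^1$ cannot be replaced by Lipschitz in Corollary 2.3(a). Inequality (2.4) reads $4\le4K$, and again it detects the exact threshold.

**Example 2.7.** Let $\Psi=x_2$, $\dot x_1=u$ and $\dot x_2=\varphi(x_1)$.

* If $\varphi=x_1^2$, the process is optimal and $p\cdot[g,[f,g]]=2$. This fixes the sign in (1.3).
* If $\varphi=-|x_1|$, then (1.2) holds, but Corollary 2.2(a) rules the process out.
* If $\varphi=x_1|x_1|$, then $p\cdot[g,[g,f]]_{\rm set}(0)=[-2,2]$, so (1.2) and (1.3) hold. The process is ruled out because $Q_t(-1)=2$.

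## 3. Quasi Differential Quotients and other tools

The only notion we need from the theory of Quasi Differential Quotients [10] is the following.

**Definition 3.1.** Let $\Gamma$ be a convex cone in a Euclidean space, and let $\Lambda$ be a compact set of linear maps from that space to $\mathbb R^n$. The family $\mathfrak C=\{L\Gamma:L\in\Lambda\}$ is a *QDQ-approximating multicone* to $\mathfrak T$ at $\bar x(T)$ if, for all small $\delta>0$, there are continuous maps $L_\delta,r_\delta$ on $\{\gamma\in\Gamma:|\gamma|<\delta\}$ such that

$$
\bar x(T)+L_\delta(\gamma)\gamma+r_\delta(\gamma)\in\mathfrak T,
$$

and $\sup\operatorname{dist}(L_\delta,\Lambda)\to0$, $\sup|r_\delta|/\delta\to0$ as $\delta\to0$.

After a cut-off away from $\bar x([0,T])$, we may assume that the data are bounded and globally Lipschitz. We always take $R\ge\|\bar u\|_\infty$. Let $G(\sigma)$ be the matrix with columns $g_i(\bar x(\sigma))$. It is Lipschitz in $\sigma$.

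For a bounded control $u$ on $[t,t']$, let $x$ be its trajectory with $x(t)=\bar x(t)$, and put

$$
d(u)=x(t')-\bar x(t'),\qquad V(\sigma)=\int_t^\sigma(u-\bar u),\qquad r=x-\bar x-GV.
$$

Differentiation and Gronwall's lemma give

$$
\dot r=F_u(x)-F_u(\bar x)-\dot GV,\qquad|r(\sigma)|\le C\int_t^\sigma|V|.\tag{3.1}
$$

A superscript $\kappa$ denotes convolution with a standard mollifier of radius $\kappa$. As $x'\to x$ and $\kappa\to0$, the mollified Jacobian of $(f,g_1,\dots,g_m)$ at $x'$ approaches the generalized Jacobian at $x$. Hence, uniformly for bounded $\xi,a,u,y$,

$$
\begin{aligned}
\xi\cdot[g_a,F_u]^\kappa(x')&\ge\min\xi\cdot[g_a,F_u]_{\rm set}(x)-o(1),\\
\xi\cdot DF_u^\kappa(x')y&\ge\min\partial_xH(x,\xi,u)\cdot y-o(1).
\end{aligned}\tag{3.2}
$$

We also use the identity $\partial_xH(x,\xi,u)=\xi\,\partial F_u(x)$ [4, Theorem 2.6.6].

The first lemma is a variant of the exact commutator formulas of [12].

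**Lemma 3.2.** *Let $W(\rho,\sigma)$ interpolate, piecewise affinely in $\rho\in[0,1]$, between Lipschitz curves on $[t,t']$ that vanish at both ends, with $W(0,\cdot)=0$. Put $u^\rho=\bar u+\partial_\sigma W(\rho,\cdot)$. Let $x^\rho$ solve $\dot x=F^\kappa_{u^\rho}(x)$ with $x(t)=\bar x(t)$, and let $\Phi^\rho$ be the fundamental matrix of $A^\rho=DF^\kappa_{u^\rho}(x^\rho)$. Then*

$$
d(u^1)=\int_0^1\!\!\int_t^{t'}\Phi^\rho(t',\sigma)\,[g_{\partial_\rho W},F_{u^\rho}]^\kappa(x^\rho(\sigma))\,d\sigma\,d\rho+O(\kappa).
$$

*The constant depends only on the data, on $\bar u$, and on bounds for $\partial_\rho W$ and $\partial_\sigma W$.*

*Proof.* The variational equation gives

$$
\partial_\rho x^\rho(t')=\sum_i\int_t^{t'}\Phi^\rho(t',\sigma)g_i^\kappa(x^\rho)\,\partial_\sigma\partial_\rho W^i\,d\sigma.
$$

The $\sigma$-derivative of $\Phi^\rho(t',\sigma)g_i^\kappa(x^\rho(\sigma))$ is $\Phi^\rho(t',\sigma)[F^\kappa_{u^\rho},g_i^\kappa](x^\rho(\sigma))$. Integrate by parts, and then integrate in $\rho$. Mollification changes trajectories by $O(\kappa)$. Finally, for Lipschitz fields one has $DY^\kappa X^\kappa-(DY\,X)^\kappa=O(\kappa)$, and so $[X^\kappa,Y^\kappa]=[X,Y]^\kappa+O(\kappa)$. ∎

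**Lemma 3.3.** *Let $\mathcal F$ be a finite-dimensional space of Lipschitz functions on $\mathbb R^n$. For a.e. $t$, every compact $\mathcal S\subset\mathcal F\times\mathbb R^n$ and every $\ell>0$,*

$$
\int_t^{t+\ell h}\sup_{(\varphi,y)\in\mathcal S}\big(\underline D\varphi(\bar x(t);y)-\Delta_h\varphi(\bar x(\sigma);y)\big)^+\,d\sigma=o(h).
$$

*Proof.* Fix $(\varphi,y)$ and put $m_j(\sigma)=\inf_{0<h<1/j}\Delta_h\varphi(\bar x(\sigma);y)$. For $h<1/j$, the positive part above is at most

$$
\underline D\varphi(\bar x(t);y)-m_j(t)+|m_j(t)-m_j(\sigma)|.
$$

Since $m_j(t)\uparrow\underline D\varphi(\bar x(t);y)$, the claim for this pair holds at every common Lebesgue point of the $m_j$. Do this for a countable dense set of pairs. The difference quotients are equi-Lipschitz in $(\varphi,y)$ on bounded sets, so finite nets give the general claim. ∎

The next lemma uses the Shapley–Folkman lemma [13]: if $C_i\subset\mathbb R^n$ and $0\in\sum_i\operatorname{co}C_i$, then $0=\sum_iv_i$ with $v_i\in\operatorname{co}C_i$, and with $v_i\in C_i$ for all but at most $n$ indices.

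**Lemma 3.4.** *Let $C_1,\dots,C_k\subset\mathbb R^n$ satisfy $0\in\operatorname{co}C_i$, and let $\nu\geq1$ be an integer. There are $v_i\in C_i$ and $\tau_i\in[-1/\nu,1]$ such that $\sum_i\tau_iv_i=0$ and $\tau_i=1$ for all but at most $n+\nu n^2$ indices.*

*Proof.* We may assume that the sets are finite. Consider the linearly independent families of vectors taken from distinct sets. Choose one of maximal cardinality and, subject to this, of maximal volume. Every vector of an unused set lies in its span. Its coordinates lie in $[-1,1]$, since otherwise an exchange would increase the volume. The same is then true for the convex hull of an unused set.

Remove the used sets and repeat, until $\nu n$ families, possibly empty, have been extracted. Apply the Shapley–Folkman lemma to the remaining sets. For each exceptional index $i$, put $\tau_i=0$ and recover the missing vector as $\nu$ copies of $v_i/\nu$, each expanded in a family not yet employed. Give coefficient $0$ to the families left over. ∎

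## 4. Proof of Theorem 2.1

The proof has three stages.

1. We express each of iv)–vii) through a superlinear function of the covector.
2. We show that these functions are generated by control variations, possibly with values in the convex sets $U_R$.
3. We find one multiplier for finitely many variations, by a fixed point argument, and then for all of them.

### 4.1. Variations

The following definition is a version of the point variations of [14, 15]. Superlinear means concave and positively homogeneous.

**Definition 4.1.** A superlinear function $J:(\mathbb R^n)^*\to\mathbb R$ is a *variation at $t\in[0,T)$* if there is $R$ with the following property. For every $\eta>0$ and all sufficiently small $\varepsilon>0$, there are $t'\in(t,t+\eta]$ and a continuous path $[0,1]\ni\theta\mapsto u_\theta\in L^1([t,t'],U_R)$ such that

$$
\xi\cdot d(u_\theta)\ge\varepsilon\big(\theta J(\xi)-\eta\big)\qquad\text{for }|\xi|=1,\ \theta\in[0,1].\tag{4.1}
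$$

Positive multiples of variations are variations. At a Lebesgue point $t$ of $\bar u$, and for $u\in U$, the function $\xi\mapsto\xi\cdot G(t)(u-\bar u(t))$ is a variation. To see this, use the value $u$ on $[t,t+\varepsilon\theta]$ and $\bar u$ on the rest of $[t,t+\varepsilon]$.

### 4.2. Variations of step 2

For a loop $w$ at $t$ with filling $W$, define the superlinear functions

$$
J_1(\xi)=\oint\Big\{\underline D_xH(\bar x,\xi,\bar u+\dot w;G(t)w)-\xi\cdot\dot G(t)w\Big\}\,ds,
$$

$$
J_2(\xi)=\int_0^1\!\!\oint\min\xi\cdot[g_{\partial_\rho W},F_{\bar u+\partial_sW}]_{\rm set}(\bar x)\,ds\,d\rho.
$$

**Proposition 4.2.** *For a.e. $t$, the functions $J_1$ and $J_2$ are variations at $t$ whenever $W(\cdot,0)=0$.*

*Proof.* For $u\in U_R$, let

$$
\mathcal K_R(u)=\Big\{v\in L^2([0,1],\mathbb R^m):\ \int_0^1v=0,\ u+v\in U_R\text{ a.e.}\Big\}.
$$

These sets contain $0$, and their graph is convex and weakly compact. So $u\mapsto\operatorname{dist}(v,\mathcal K_R(u))$ is bounded, convex and lower semicontinuous.

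Take $t<T$ to be a Lebesgue point of $\bar u$, of $\dot G$, and of $\sigma\mapsto\operatorname{dist}(v,\mathcal K_R(\bar u(\sigma)))$ for all integers $R$ and all $v$ in a countable dense set. Require also that Lemma 3.3 holds at $t$ for the span of the components of $f,g_1,\dots,g_m$.

Let $\bar u_h\in U_R$ be the mean of $\bar u$ on $[t,t+h]$. By Jensen's inequality and the 1-Lipschitz dependence on $v$,

$$
\operatorname{dist}(v,\mathcal K_R(\bar u_h))\to0\quad\text{uniformly on compact subsets of }\mathcal K_R(\bar u(t)).\tag{4.2}
$$

Replacing $W(\rho,s)$ by $cW(\rho,s/c)$ multiplies $J_1$ and $J_2$ by $c^2$, so we may assume that the period is 1. Put

$$
W^\theta(\rho,s)=\sqrt\theta\,W(\rho,s/\sqrt\theta)\quad\text{for }s<\sqrt\theta,\qquad W^\theta(\rho,s)=0\quad\text{for }\sqrt\theta\le s\le1,
$$

and $w^\theta=W^\theta(1,\cdot)$. The corresponding functions are $\theta J_1$ and $\theta J_2$. For a suitable $R$, the map $\theta\mapsto\dot w^\theta$ is a continuous path in $\mathcal K_R(\bar u(t))$.

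Set $h=\sqrt\varepsilon$ and $t'=t+h$. Let $v_h^\theta$ be the projection of $\dot w^\theta$ on $\mathcal K_R(\bar u_h)$, and define

$$
u_\theta(t+hs)=\bar u_h+v_h^\theta(s),\qquad w_h^\theta(s)=\frac1h\int_t^{t+hs}(u_\theta-\bar u).
$$

Then $u_\theta$ is $U_R$-valued and continuous in $\theta$. The curve $w_h^\theta$ vanishes at $0$ and $1$ and has uniformly bounded derivative. By (4.2), $\|\dot w_h^\theta-\dot w^\theta\|_1\to0$ uniformly in $\theta$.

Integrating (3.1), where now $r=O(h^2)$, gives

$$
h^{-2}\xi\cdot d(u_\theta)=\int_0^1\Big\{\Delta_h(\xi\cdot F_{\bar u(t)+\dot w^\theta})\big(\bar x(t+hs);G(t)w^\theta\big)-\xi\cdot\dot G(t)w^\theta\Big\}\,ds+o(1).
$$

By Lemma 3.3, this is at least $\theta J_1(\xi)-o(1)$, uniformly in $\theta$ and $|\xi|=1$.

For $J_2$, apply Lemma 3.2 with $\kappa=h^3$ to

$$
h\big[W^\theta(\rho,s)+\rho\big(w_h^\theta(s)-w^\theta(s)\big)\big],\qquad s=(\sigma-t)/h.
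$$

Here $\Phi^\rho=\mathrm{Id}+O(h)$ and $x^\rho=\bar x(t)+O(h)$. Hence (3.2) gives $h^{-2}\xi\cdot d(u_\theta)\ge\theta J_2(\xi)-o(1)$, with the same uniformity. ∎

### 4.3. Variations of step 3

Fix a subspace $E$ and a countable dense subset of it. Let $P$ range over the polytopes with vertices in this subset that contain $0$ in their interior relative to $E$. For integer $R$, put

$$
S_{P,R}=\{\sigma:\bar u(\sigma)+P\subseteq U_R\}.
$$

At bracket-regular times, define a linear map $c(\sigma):\bigwedge^2E\to\mathbb R^n$ by $c(\sigma)(a\wedge b)=[g_a,g_b](\bar x(\sigma))$. It is locally Lipschitz in $\sigma$.

Almost every bracket-regular $t<T$ has the following properties:

* it is a Lebesgue point of $\bar u$ and $\dot c$;
* it is a density point of every $S_{P,R}$ that contains it;
* it satisfies Lemma 3.3 for the components of the brackets.

For the last property, use countably many balls on which the brackets are Lipschitz, and extend them from each ball. Fix such a $t$.

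**Proposition 4.3.** *Let $t\in S=S_{P,R}$, and let $w$ be a balanced loop in $E$ with $\dot w\in P$. Then the left side $J_3(\xi)$ of* vii), *with $\xi$ in place of $p$, is a variation at $t$.*

*Proof.* The function $J_3$ is superlinear. By rescaling, assume that the period is 1.

*Step 1: an expansion.* For a Lipschitz curve $\omega:[0,\ell]\to E$, define its lift

$$
\hat\omega=(\omega,z_\omega,\alpha_\omega),\qquad z_\omega(s)=\int_0^s\omega,\qquad\alpha_\omega(s)=\int_0^s\omega\wedge\dot\omega.
$$

Call $\omega$ a *pattern* if $\dot\omega\in P$ and $\hat\omega(0)=\hat\omega(\ell)=0$.

Given $h>0$, let $s(\sigma)=|S\cap[t,\sigma]|/h$, and let $t'$ be the first time at which $s=\ell$. The set $[t,t']\setminus S$ has measure $o(h)$. Put

$$
V(\sigma)=h\,\omega(s(\sigma)),\qquad u_\omega=\bar u+\dot V,\qquad\Sigma\omega=\int_t^{t'}[g_{V(\sigma)},F_{\bar u(\sigma)}](\bar x(\sigma))\,d\sigma.
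$$

Since $\dot V=\mathbf 1_S\,\dot\omega(s(\cdot))$, the control $u_\omega$ is $U_R$-valued. The map $\Sigma$ is linear. With $\bar x,\bar u$ evaluated at $t$, define

$$
\begin{aligned}
q(\xi;v,a,z,\alpha)={}&-\tfrac12\,\xi\cdot\dot c(t)\alpha+\int_0^1\rho\,\underline D\big(\xi\cdot[g_a,F_{\bar u+\rho v}]\big)(\bar x;g_a(\bar x))\,d\rho\\
&+\int_0^1\min\partial_xH(\bar x,\xi,\bar u+\rho v)\cdot\big([g_z,F_{\bar u}](\bar x)+\rho\,c(t)\alpha\big)\,d\rho.
\end{aligned}
$$

We claim that, for fixed $\ell$ and uniformly over patterns and $|\xi|=1$,

$$
\xi\cdot\big(d(u_\omega)-\Sigma\omega\big)\ge h^3\Big(\int_0^\ell q(\xi;\dot\omega,\hat\omega)\,ds-o(1)\Big).\tag{4.3}
$$

Apply Lemma 3.2 with $W=\rho V$ and $\kappa=h^4$. The field $\beta^\rho_\sigma=[g_{V(\sigma)},F_{\bar u(\sigma)+\rho\dot V(\sigma)}]$ and its Lipschitz constant are $O(h)$. Moreover, using (3.1),

$$
x^\rho=\bar x+\rho G(t)V+O(h^2),\qquad\Phi^\rho(t',\sigma)=\mathrm{Id}+\int_\sigma^{t'}A^\rho+O(h^2).
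$$

Hence $d(u_\omega)=T_0+T_1+T_2+O(h^4)$, where, integrating over $[0,1]\times[t,t']$,

$$
\begin{aligned}
T_0&=\iint\beta^\rho_\sigma(\bar x(\sigma))\,d\sigma\,d\rho,\\
T_1&=\iint\big[\beta^\rho_\sigma\big(\bar x(\sigma)+\rho G(t)V(\sigma)\big)-\beta^\rho_\sigma(\bar x(\sigma))\big]\,d\sigma\,d\rho,\\
T_2&=\iint A^\rho(\sigma)\Big(\int_t^\sigma\beta^\rho_{\sigma'}(\bar x(t))\,d\sigma'\Big)\,d\sigma\,d\rho.
\end{aligned}
$$

We have $\int_t^\sigma V\wedge\dot V=h^2\alpha_\omega(s(\sigma))$, which vanishes at $t'$. Integration by parts therefore gives

$$
T_0-\Sigma\omega=\tfrac12\int_t^{t'}c\,(V\wedge\dot V)\,d\sigma=-\tfrac12h^3\,\dot c(t)\int_0^\ell\alpha_\omega\,ds+o(h^3).
$$

In $T_1$ and $T_2$ we may discard the times outside $S$ and replace $\bar u(\sigma)$ by $\bar u(t)$, with error $o(h^3)$. On $S$ we change variables, with $d\sigma=h\,ds$. Lemma 3.3 then bounds $\xi\cdot T_1$ from below by the contribution of the second term of $q$, up to $o(h^3)$. The inner integral in $T_2$ equals

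$$
h^2\big([g_{z_\omega(s)},F_{\bar u(t)}](\bar x(t))+\rho\,c(t)\alpha_\omega(s)\big)+o(h^2),\qquad s=s(\sigma).
$$

So (3.2) bounds $\xi\cdot T_2$ from below by the contribution of the third term. This proves (4.3).

The term $\Sigma\omega$ can be much larger than $h^3$, because $\bar u$ is only measurable. The next two steps cancel it exactly.

*Step 2: patterns that follow $w$.* Let $z$ and $\alpha$ be the periodic primitives with zero mean of $w$ and $w\wedge\dot w$. Then

$$
\int_0^1q(\xi;\dot w,w,z,\alpha)\,ds=J_3(\xi).
$$

We construct, for each integer $k\ge1$ and each phase $\phi\in[0,1]$, two patterns $\omega_{\phi,\pm}$ on $[0,k+2\ell_0]$, with $\ell_0$ independent of $k$ and $\phi$. They will satisfy

$$
\hat\omega_{\phi,\pm}(s)=(w,z,\alpha)(s-\ell_0+\phi)\ \text{ on }[\ell_0,\ell_0+k],\qquad\int_0^1(\omega_{\phi,+}+\omega_{\phi,-})\,d\phi=0.\tag{4.4}
$$

Choose scalar functions $\chi_1,\chi_2$ on an interval $[0,\ell_1]$ with

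$$
\chi_1(0)=\chi_2(0)=\chi_2(\ell_1)=0,\qquad\chi_1(\ell_1)=1,\qquad\int\chi_1=0,\qquad\int\chi_2=1.
$$

Their derivatives can be made as small as we wish by taking $\ell_1$ large. Enter the loop along $\chi_1w(\phi)+\chi_2z(\phi)$, follow it for $k$ periods, and leave along $\chi_1(\ell_1-\cdot)w(\phi)-\chi_2(\ell_1-\cdot)z(\phi)$. This gives the required first two components of the lift. The resulting curve is continuous in $\phi$ and has zero average in $\phi$.

To adjust the third component, note that the curve

$$
\gamma(s)=e\sin s+e'(\cos s-\cos2s),\qquad s\in[0,2\pi],
$$

vanishes at both ends, has zero integral, and has area $\int\gamma\wedge\dot\gamma=-2\pi\,e\wedge e'$. Call *corrector* a concatenation of small curves of this kind, with velocity in $P\cap(-P)$. Correctors of a fixed duration realize every area in a given bounded subset of $\bigwedge^2E$. Insert suitable correctors before the entry and after the exit, both with the sign $\pm$. Their areas do not depend on the sign, and (4.4) follows.

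The lifts of these patterns are bounded independently of $k$. Thus the integral of $q$ along each of them is $kJ_3(\xi)+O(1)$.

*Step 3: cancellation.* Take $\ell=k^2(k+2\ell_0)$ and $h=\varepsilon^{1/3}/k$. Divide $[0,\ell]$ into $k$ blocks, each made of $k$ slots of length $k+2\ell_0$. For the $i$-th slot, let $C_i$ be the set of values of $\Sigma$ on the patterns $\omega_{\phi,\pm}$ placed in that slot and extended by zero. By (4.4), $0\in\operatorname{co}C_i$.

Choose $\nu$ with $-P/\nu\subseteq P$, so that multiplication by any number in $[-1/\nu,1]$ preserves patterns. Apply Lemma 3.4 in each block. We obtain patterns $\omega_1,\dots,\omega_k$, supported in the respective blocks, with $\Sigma\omega_j=0$. In all but $n+\nu n^2$ slots of its block, $\omega_j$ is one of the $\omega_{\phi,\pm}$. Hence the integral of $q$ along $\omega_j$ is $k^2J_3(\xi)+O(k)$.

Define

$$
\omega^\theta=\sum_{j=1}^k\min\{1,(k\theta-j+1)^+\}\,\omega_j.
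$$

This is a continuous path of patterns with $\Sigma\omega^\theta=0$. At most one block is partly switched on, and $q$ vanishes where the lift does. Therefore

$$
\int_0^\ell q(\xi;\dot\omega^\theta,\hat\omega^\theta)\,ds=\theta k^3J_3(\xi)+O(k^2).
$$

By (4.3), $\xi\cdot d(u_{\omega^\theta})\ge\varepsilon\big(\theta J_3(\xi)-C/k-o(1)\big)$, with $C$ independent of $k$. Choosing first $k$ large and then $\varepsilon$ small proves (4.1). ∎

### 4.4. Finitely many variations

Let $\Phi_M$ be the fundamental matrix of a measurable selection $M(\sigma)\in\partial F_{\bar u(\sigma)}(\bar x(\sigma))$. These selections form a weak\* compact set, and $\Phi_M$ depends continuously on $M$ in the weak\* topology on bounded sets.

Let $\mathcal M$ be the set of pairs $(p,\lambda)$ satisfying iii), with $\lambda\ge0$, $|p(T)|+\lambda=1$, and $\dot p=-pM$ for some such $M$. The union in iii) is closed because $\Lambda$ is compact. Hence $\mathcal M$ is compact in $C^0\times\mathbb R$. Its elements satisfy i)–iii).

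**Lemma 4.4.** *If $J^1,\dots,J^N$ are variations at $t_1<\dots<t_N$, then some $(p,\lambda)\in\mathcal M$ satisfies $J^k(p(t_k))\le0$ for all $k$.*

*Proof.* The set $\mathcal X_k=\{X:\xi\cdot X\ge J^k(\xi)\ \forall\xi\}$ is compact and convex, and $J^k(\xi)=\min\xi\cdot\mathcal X_k$. Let $\mathcal C=\mathbb R_+^N\times\Gamma\times\mathbb R_+$. Let $\mathcal A$ be the compact set of linear maps

$$
\pi=(\theta,\gamma,\mu)\mapsto(Y-L\gamma,\ \psi\cdot Y+\mu),\qquad Y=\sum_k\theta_k\Phi_M(T,t_k)X_k,\tag{4.5}
$$

where $M$ is a selection as above, $X_k\in\mathcal X_k$, $L\in\Lambda$ and $\psi\in\partial\Psi(\bar x(T))$.

Suppose that $A\mathcal C\ne\mathbb R^{n+1}$ for some $A\in\mathcal A$. Then a nonzero covector $(\xi,-\lambda)$ is nonpositive on $A\mathcal C$. It follows that $\lambda\ge0$, that $-\xi\in(L\Gamma)^\perp$, and that $p=(\xi-\lambda\psi)\Phi_M(T,\cdot)$ satisfies $p(t_k)\cdot X_k\le0$. Normalizing proves the lemma. It remains to exclude that $A\mathcal C=\mathbb R^{n+1}$ for all $A\in\mathcal A$. Assume that this is the case.

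*A right inverse.* Each $A\in\mathcal A$ sends some $n+2$ points of $\mathcal C$, of norm less than 1, to the vertices of a simplex with $0$ in its interior. Barycentric coordinates give a continuous right inverse for nearby maps and small values. By a finite partition of unity, there are $c_0>0$, a polytope $\Pi\subset\mathcal C\cap\{|\pi|<1\}$ and a continuous $\Pi$-valued map $\mathcal R$ such that

$$
A\,\mathcal R(A,y)=y\qquad\text{if }\operatorname{dist}(A,\mathcal A)\le c_0,\ |y|\le2c_0.
$$

*Composing the variations.* Fix a small $\eta$, and then $\varepsilon\le\eta$ small enough for Definition 4.1. We obtain paths $u^k_{\theta_k}$ on disjoint intervals $[t_k,t_k']$. By (4.1), $d(u^k_{\theta_k})$ is within $\eta\varepsilon$ of $\varepsilon\theta_k\mathcal X_k$. Let $X_k(\theta_k)$ be the projection of $d(u^k_{\theta_k})/(\varepsilon\max\{\theta_k,\eta\})$ on $\mathcal X_k$. It is continuous, and

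$$
d(u^k_{\theta_k})=\varepsilon\theta_kX_k(\theta_k)+O(\eta\varepsilon).
$$

Use these controls on their intervals and $\bar u$ elsewhere. Let $\bar x+y$ be the resulting trajectory. The flow across $[t_k,t_k']$ differs from the identity by a map with Lipschitz constant $O(\eta)$. Hence

$$
y(t_k')=y(t_k)+d(u^k_{\theta_k})+O(\eta|y(t_k)|).
$$

So $y=O(\varepsilon)$ outside these intervals, and $y=O(\eta)$ everywhere. With $\kappa=\eta\varepsilon$, define

$$
M_\theta(\sigma)=\int_0^1DF^\kappa_{\bar u(\sigma)}\big(\bar x(\sigma)+\rho y(\sigma)\big)\,d\rho,\qquad\psi_\theta=\int_0^1D\Psi^\kappa\big(\bar x(T)+\rho y(T)\big)\,d\rho.
$$

Outside the intervals, $\dot y=M_\theta y+O(\eta\varepsilon)$. Consequently

$$
\begin{aligned}
y(T)&=\varepsilon\sum_k\theta_k\Phi_{M_\theta}(T,t_k)X_k(\theta_k)+O(\eta\varepsilon),\\
\Psi(\bar x(T)+y(T))-\Psi(\bar x(T))&=\psi_\theta\cdot y(T)+O(\eta\varepsilon).
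\end{aligned}\tag{4.6}
$$

As $\eta\to0$, every weak\* limit of the $M_\theta$ is a selection of $\partial F_{\bar u}(\bar x)$, by upper semicontinuity and convexity. Likewise, every limit of the $\psi_\theta$ lies in $\partial\Psi(\bar x(T))$.

*Returning to $U$.* On $[t_k,t_k']$, consider the norm $\|v\|_*=\max_\sigma|\int_{t_k}^\sigma v|$. Step functions with values in $\{u\in U:|u|\le R\}$ are dense for this norm among $U_R$-valued controls.

Approximate $u^k_{\theta_k}$ in this way at the nodes of a fine grid in $\theta_k$. Between consecutive nodes, use the second approximation up to a time $\tau$ and the first one afterwards, and let $\tau$ move from $t_k$ to $t_k'$. This gives an $L^1$-continuous path of bounded $U$-valued controls, arbitrarily close to the original path in $\|\cdot\|_*$.

For uniformly bounded controls, integration by parts and Gronwall's lemma show that trajectories depend in a Lipschitz way on the control in this norm. We thus obtain processes $(\tilde u_\theta,\tilde x_\theta)$, continuous in $\theta$, with

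$$
\|\tilde x_\theta-\bar x-y\|_{C^0}\le\eta\varepsilon,\qquad\|\tilde u_\theta-\bar u\|_1=O(\eta).
$$

*The fixed point.* For $\pi\in\Pi$, let $x_\gamma=\bar x(T)+\varepsilon L_\varepsilon(\varepsilon\gamma)\gamma+r_\varepsilon(\varepsilon\gamma)\in\mathfrak T$, and put

$$
\Theta(\pi)=\varepsilon^{-1}\big(\tilde x_\theta(T)-x_\gamma,\ \Psi(\tilde x_\theta(T))-\Psi(\bar x(T))+\varepsilon\mu\big).
$$

Let $A(\pi)$ be the map (4.5) built from $M_\theta$, $X_k(\theta_k)$, $L_\varepsilon(\varepsilon\gamma)$ and $\psi_\theta$. By (4.6), $\Theta(\pi)=A(\pi)\pi+e(\pi)$, where $A$ and $e$ are continuous. For small $\eta$ we have $\operatorname{dist}(A(\pi),\mathcal A)\le c_0$ and $|e(\pi)|\le c_0$ on $\Pi$.

By Brouwer's theorem, the map $\pi\mapsto\mathcal R\big(A(\pi),(0,-c_0)-e(\pi)\big)$ has a fixed point. There $\Theta=(0,-c_0)$. The corresponding process is feasible, is $O(\eta)$-close to $(\bar u,\bar x)$, and has strictly smaller cost. This contradicts minimality. ∎

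### 4.5. Infinitely many variations

Regard the pairs $(t,J)$, with $J$ a variation at $t$, as a subset $\mathcal V$ of the separable metric space $[0,T]\times C(S^{n-1})$. Let $(O_j)$ be a countable base of this space. Let $\mathcal I_j$ be the set of times occurring in $\mathcal V\cap O_j$, and let $\mathcal N$ be the union of those $\mathcal I_j$ that are finite. Then $\mathcal N$ is countable.

For each infinite $\mathcal I_j$, choose $(t_j,J^j)\in\mathcal V\cap O_j$, with the $t_j$ pairwise distinct. By Lemma 4.4 and compactness, some $(p,\lambda)\in\mathcal M$ satisfies $J^j(p(t_j))\le0$ for all these $j$. Every $(t,J)\in\mathcal V$ with $t\notin\mathcal N$ lies in the closure of the chosen pairs. By continuity,

$$
J(p(t))\le0\quad\text{for every }t\notin\mathcal N\text{ and every variation }J\text{ at }t.\tag{4.7}
$$

We now read off the remaining conditions. The needle variations of Section 4.1 give iv).

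Next, let $\mu_R(\sigma)=\max_{u\in U_R}p(\sigma)G(\sigma)u$, a Lipschitz function. Suppose that iv) holds at $t$, and that $p$, $G$ and the $\mu_R$, for integer $R$, are differentiable there. If $u$ attains the maximum at $t$, then $\mu_R-pGu$ has a minimum at $t$, so $\frac d{dt}(pG)\,u=\dot\mu_R(t)$. For $a\in E(t)$ and large $R$, both $\bar u(t)\pm\epsilon a$ attain the maximum. Hence $-p\dot Ga=\dot pGa$ for all $a\in E(t)$. Proposition 4.2 and (4.7) now give v) and vi) when $W(\cdot,0)=0$.

For a general loop, run slowly along the segment from $0$ to $w(0)\in E(t)$, follow $w$ for $k$ periods, and return along the segment. Do the same, with the same timing, for each curve $W(\rho,\cdot)$. Apply the case already proved, divide by $k$, and let $k\to\infty$.

Finally, let $E\subseteq E(t)$, and let $w$ be a balanced loop at $t$ with values in $E$. For large $R$, the set $(U_R-\bar u(t))\cap E$ is a compact convex neighbourhood of $0$ in $E$ containing $\dot w$. So for each $\tau\in(0,1)$ there is a polytope $P$ as in Section 4.3 with $\tau\dot w\in P$ and $t\in S_{P,R}$. Proposition 4.3 and (4.7) give vii) for $\tau w$. Letting $\tau\to1$ completes the proof of Theorem 2.1. ∎

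## 5. Proofs of the pointwise conditions

*Proof of Corollary 2.2.* Unless another filling is specified, we take $W=\rho w$.

(a) Use the constant loops $\pm a$ in v) and vi). The set $p\cdot[F_{\bar u},g_a]_{\rm set}(\bar x)$ is an interval, so the two inequalities from vi) imply that it contains $0$.

(b) Take $w(s)=e(\pm s)$, so that $[g_w,g_{\dot w}]=\pm[g_a,g_b]$. By vi) and superadditivity of the minimum,

$$
\pi\min\big(\pm p\cdot[g_a,g_b]_{\rm set}(\bar x)\big)+\int_0^{2\pi}\min p\cdot[g_{e(s)},F_{\bar u}]_{\rm set}(\bar x)\,ds\le0.
$$

Pairing $s$ with $s+\pi$ shows that the last integral is $-\frac12$ times the integral of the diameter. This is (2.1).

(c) There is a nonzero linear form $\alpha$ with $\bar u+\{\alpha\le0\}\subseteq\operatorname{co}U$. We may suppose that $a,b$ are independent. A change of basis in their span multiplies the bracket by a nonzero number, so assume that $\alpha(a)=0$ and $\alpha(b)\le0$.

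For $M\in\mathbb R$, use the triangle $0\to Ma\to b\to0$. Run each of the first two sides in time $\delta$, and the third at a fixed small speed. The bracket $[g_w,g_{\dot w}]$ vanishes on the first and third sides, and equals $(M/\delta)[g_a,g_b]$ on the second. Letting $\delta\to0$ in vi) gives

$$
\min\big(M\,p\cdot[g_a,g_b]_{\rm set}(\bar x)\big)\le C,
$$

with $C$ independent of $M$. Now let $M\to\pm\infty$.

(d) Let $w_0$ be 2-periodic, with $w_0(s)=|s|(u-\bar u)$ on $[-1,1]$. Let $\chi\ge0$ be a 2-periodic tent function vanishing on $[-1,0]$, with $\oint\chi=1$. For $M>0$, fill $w=w_0+M\chi a$ by interpolating through $0,w_0,w$. The first stage contributes a constant independent of $M$. The second contributes $M\min p\cdot[g_a,F_u]_{\rm set}(\bar x)$. Let $M\to\infty$, and repeat with $-a$. ∎

*Proof of Corollary 2.3.* (a) For a balanced loop, $\oint Z_\rho=0$ and integration by parts give

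$$
\oint p\cdot(DF_{\bar u}+\rho Dg_{\dot w})(\bar x)Z_\rho\,ds=-\rho\oint p\cdot Dg_w(\bar x)B_{\rho,s}(\bar x)\,ds.
$$

So vii) is (2.2). For bounded velocities, the integrand in (2.2) is $O(|w|^2)$.

Given any loop with $w(0)=0$, append $k^2$ copies of $\gamma(k\,\cdot)/k$, where $\gamma$ is a corrector of area $-\oint w\wedge\dot w$. Then append a tent-shaped excursion along a line, of duration $k$ and integral $-\oint w$. The new loop is balanced, and the added pieces contribute $O(1/k)$. Thus (2.2) holds when $w(0)=0$. The repetition argument of Section 4.5 removes this restriction. Constant loops give (2.3).

(b) Define $\zeta(s)=s(2-s)/2$ on $[0,2]$, and extend it by $\zeta(s+2)=-\zeta(s)$. Then $\ddot\zeta=-\operatorname{sign}\zeta$, and $I:=\oint\dot\zeta^2=\oint|\zeta|$. The loop $w=\dot\zeta a$ is balanced, and $Z_\rho=\zeta X$ with $X=[g_a,F_{\bar u}](\bar x)$. Also

$$
\partial_xH(\bar x,p,\bar u+\rho\ddot\zeta a)=\partial_xH(\bar x,p,\bar u)+\rho\ddot\zeta\,p\,Dg_a(\bar x).
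$$

Substituting in vii) and using the symmetry of $\zeta$, we obtain

$$
\tfrac I4\big(Q_t(a)+Q_t(-a)\big)-\tfrac I2\operatorname{diam}\big(\partial_xH(\bar x,p,\bar u)\cdot X\big)\le0.\qquad∎
$$

*Proof of Corollary 2.4.* Statement 2 implies statement 1 by Corollary 2.2(c). Conversely, suppose that $\operatorname{co}U$ contains no half-space, and fix a constant $\bar u\in\operatorname{int}U$. There are nonzero linear forms $\alpha,\beta$, not positive multiples of each other, with $\alpha\le1$ and $\beta\le1$ on $U-\bar u$.

If they are dependent, then $\alpha$ is bounded on $U-\bar u$, and we replace $\beta$ by any form independent of $\alpha$. In both cases consider, on $\mathbb R^m\times\mathbb R$, with zero initial state and free end-point,

$$
\dot x=u-\bar u,\qquad\dot x_0=K|x|+\beta(x)\,\alpha(u-\bar u).
$$

In the dependent case take $\Psi=x_0$. It is nondecreasing along every process if $K$ is large.

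In the independent case put $y=(\alpha(x),\beta(x))$, $\varphi(y)=(y_1+y_2)|y|$ and $\Psi=x_0-2\varphi(y)$. The function $\varphi$ is $C^1$, and $\frac12|y|\le\partial_i\varphi\le3|y|$. Since $\dot y_i\le1$,

$$
\tfrac d{dt}\Psi=K|x|-(2\partial_1\varphi-y_2)\dot y_1-2\partial_2\varphi\,\dot y_2\ge K|x|-13|y|,
$$

which is nonnegative for large $K$.

In both cases $(\bar u,0)$ is a singular global minimizer. With $\mathfrak C=\{\mathbb R^{m+1}\}$, every multiplier has $p_0\equiv-\lambda\ne0$. The brackets $[g_i,g_j]=(\beta_i\alpha_j-\beta_j\alpha_i)\partial_0$ do not all vanish, so (1.1) fails. ∎

## 6. A converse on short arcs

Under a uniform differentiability assumption, the strict form of v) is sufficient for optimality. Example 2.5 with $K>1$ satisfies the hypotheses below. We do not claim a corresponding converse for vii).

**Theorem 6.1.** *Let $U$ be bounded, let $(\bar u,\bar x)$ be a process, and let $p$ be a Lipschitz covector path with $pG\equiv0$, differentiable at $t_0<T$. Assume the following.*

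1. *The control $\bar u$ is continuous at $t_0$, $u_0:=\bar u(t_0)\in\operatorname{int}\operatorname{co}U$, and $G(t_0)$ is injective.*
2. *For all $a,u$, as $h\downarrow0$ and $t\to t_0$ through differentiability points of $p$,*
$$
\Delta_h\big(p(t)\cdot F_u\big)\big(\bar x(t);G(t)a\big)+\dot p(t)G(t)a\longrightarrow\mathscr L_{t_0}(a,u).
$$
3. *For some $c>0$, every loop at $t_0$ satisfies $\oint\mathscr L_{t_0}(w,u_0+\dot w)\,ds\le-c\oint|w|\,ds$.*

*Then there is $C_0$ such that, for all $t_1>t_0$ close to $t_0$, the restriction of $(\bar u,\bar x)$ to $[t_0,t_1]$ is the unique minimizer of*

$$
-p(t_1)\cdot\big(x(t_1)-\bar x(t_1)\big)+C_0|x(t_1)-\bar x(t_1)|^2
$$

*among all processes on $[t_0,t_1]$ starting at $\bar x(t_0)$.*

*Proof.* For a competitor $(u,x)$, put $y=x-\bar x$, $V(t)=\int_{t_0}^t(u-\bar u)$ and $I=\int_{t_0}^{t_1}|V|$. Below, $o(1)$ refers to $t_1\downarrow t_0$ and is uniform in the competitor.

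The functions in assumption 2 are equi-Lipschitz on bounded sets, so their convergence is uniform there. The limit $\mathscr L=\mathscr L_{t_0}$ is positively homogeneous in $a$, and $|\mathscr L(a,u)-\mathscr L(a,u')|\le C|a|\,|u-u'|$.

Since $pG=0$, we have $\frac d{dt}(p\cdot y)=\dot p\cdot y+H(x,p,u)-H(\bar x,p,u)$. By (3.1), $y=GV+O(I)$. Therefore

$$
p(t_1)\cdot y(t_1)\le\int_{t_0}^{t_1}\mathscr L(V,u)\,dt+o(1)I.
$$

Choose a closed ball of radius $r$ about $u_0$ inside $\operatorname{co}U$. Choose $\beta=o(1)$, positive, with $|\bar u-u_0|\le\beta r$ on $[t_0,t_1]$. Then

$$
u_0+\frac{\dot V}{1+\beta}=\frac1{1+\beta}\,u+\frac\beta{1+\beta}\Big(u_0+\frac{u_0-\bar u}\beta\Big)\in\operatorname{co}U,
$$

and this control differs from $u$ by $o(1)$.

Slow $V$ down by the factor $1+\beta$, and close it with a segment from $V(t_1)$ to $0$, run at speed $r$. The result is a loop at $t_0$, in which the segment contributes $O(|V(t_1)|^2)$. Assumption 3 gives

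$$
p(t_1)\cdot y(t_1)\le-(c-o(1))I+C|V(t_1)|^2.
$$

By injectivity of $G$ near $t_0$ and by (3.1), $|V(t_1)|\le C(|y(t_1)|+I)$. Since $I=o(1)$, we conclude that

$$
p(t_1)\cdot y(t_1)\le-\tfrac c2I+C_0|y(t_1)|^2.
$$

Finally, $I>0$ unless $u=\bar u$ almost everywhere. ∎
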